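# HOW MANY FIXED AUDITORS DOES FAIR POSTPROCESSING NEED?

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to avoid searching a Rashomon set for a fair classifier is to learn a multicalibrated predictor and postprocess its score together with group memberships. With $k$ overlapping groups, existing guarantees require calibration on all $2^k$ membership patterns or on linear thresholds of the memberships. We determine how far this requirement can be weakened when the auditors are fixed before the distribution is chosen. Suppose the standard auditors are supplemented by all intersections of at most $d$ groups. Exact multicalibration then lets postprocessing match the error of every benchmark classifier, with a fairness violation larger by at most $\pi/(d+1)$. No fixed family does substantially better: for small fairness slack $\gamma\ge 1/k$, the worst-case dimension of the additional auditors needed is $(2k\gamma)^{\Theta(1/\gamma)}$. In our lower-bound instances for equalized false positive, false negative, or error rates, the benchmark is exactly fair and 99% accurate. Yet every $\gamma$-fair postprocessing of an exactly multicalibrated predictor errs at least 49% of the time. For statistical parity the gap is a smaller constant. Finally, for all of these notions except error rates, we characterize within a factor of ten the fairness slack that a given space of auditors on the memberships guarantees at no loss in error.

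## 1 Introduction

A hypothesis class often contains many classifiers of similar accuracy that treat demographic groups differently. A practitioner can search this *Rashomon set* for a fair one. *Reimagining Meaningful Model Multiplicity* (Anonymous, 2027) recommends another route: learn a predictor of the label probability that no model in the class improves on any group, and then postprocess it to meet the fairness constraints.

The formal support for this recommendation, Theorem 6.8 and Corollary 6.9 of that paper, uses more than the absence of multiplicity. It asks for multicalibration with respect to the groups $\mathcal G$, the classifiers $\mathcal C$, and their products. Following Globus-Harris et al. (2023), it also asks for *joint* multicalibration on an infinite family of linear thresholds of the group memberships. These thresholds enter because one particular postprocessing algorithm outputs them. One might therefore hope that a better algorithm would need few additional auditors, or none.

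We show that this hope fails, and we find the number of auditors required up to a constant in the exponent. Our lower bound permits any randomized postprocessing of the score and the memberships, chosen with full knowledge of the distribution. It holds even when $\mathcal C$ contains one classifier, so that the Rashomon search is trivial. In particular, *with many overlapping groups, a predictor can be free of meaningful multiplicity while all of its fair postprocessings are barely better than a coin flip, even though the Rashomon set contains an exactly fair and nearly perfect classifier.*

The lower bound concerns what a fixed auditor family can guarantee in the worst case. It is not a bound on running time, and it does not apply to auditors chosen after seeing the distribution. It is consistent with Theorem 6.8, whose joint multicalibration hypothesis we do not impose.

### 1.1 Technical Overview

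We study binary labels and the four fairness notions of Anonymous (2027): false positive rates (FP), false negative rates (FN), error rates (E), and statistical parity (SP).

**Approximate Thresholds Suffice.** To imitate a classifier, a postprocessing should reproduce its correlation with each group on each level set of the predictor. By duality, it is enough to approximate every threshold $\mathbb 1[t>0]$, where $t$ is affine in the memberships and a mistake costs $|t|$. Polynomials of degree $d$ do so at cost $O(1/d)$. Section 3 also proves a converse for FP, FN and SP: auditors on the memberships that guarantee no loss in error must span such approximations.

**A Small Obstruction.** The lower bound starts from an example with a single integer statistic $t$. For FP, almost all positives have a high score and $t=1$. So do a few negatives, and these are the only negatives with $t\ne0$. Fairness forces a postprocessing to accept these points at the overall false positive rate, so its true and false positive rates nearly coincide. The benchmark uses another feature to reject most of those negatives. It rejects a proportional number of positives as well, so calibration is undisturbed.

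**Hiding the Obstruction.** We realize $t$ as a sum over a random set of $\Theta(1/\gamma)$ groups. Adding a little mass at large $|t|$ makes the residual orthogonal to all low-degree polynomials. This mass must have a small *first moment*, since otherwise a postprocessing could use it to satisfy the constraints cheaply. A small auditor family is then nearly orthogonal to the residual, and a last correction makes the orthogonality exact.

### 1.2 Related Work

**Postprocessing for Fairness.** Hardt et al. (2016) postprocess a score to equalize error rates. Woodworth et al. (2017) show that postprocessing an accurate binary classifier can be far worse than learning under the constraint. Our examples are in the same spirit, but the score is exactly multicalibrated with respect to the very classifier that beats it.

**Omniprediction with Constraints.** The closest positive results are those of Globus-Harris et al. (2023) and Hu et al. (2023). The former audit linear thresholds, and remark that group multicalibration does not imply their condition when groups intersect. The latter treat disjoint groups, which here means $2^k$ cells, and give examples showing that groupwise conditions are needed. We know of no earlier lower bound on the dimension of an arbitrary auditor family for this task.

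**Limits of Multicalibration.** Multicalibration is due to Hébert-Johnson et al. (2018). Gopalan et al. (2022) show that multicalibration for a class need not compete with thresholds of that class; there the benchmark is not itself audited. Gopalan et al. (2024) prove that auditing threshold tests is computationally hard in multiclass calibration. Casacuberta et al. (2026) ask which fairness properties an individual omnipredictor must have, and Collina et al. (2026) study the sample complexity of multicalibration. Our question is which auditors must be used in the first place.

**Polynomial Methods.** Our upper bound uses the classical Fejér–Korovkin kernel. Polynomial surrogates for halfspaces appear in Shalev-Shwartz et al. (2011). The lower bound uses symmetrization (Minsky and Papert, 1969), and its interpolation step is modeled on explicit dual polynomials (Špalek, 2008; Bun and Thaler, 2015). Passing from degree to dimension by placing a hard function on many subsets of the coordinates follows Klivans and Sherstov (2010) and Sherstov (2011). What we add is the fairness examples, the control of the first moment, and a correction that keeps both calibration and the benchmark's fairness exact.

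## 2 Sufficient Auditors

A *problem* consists of a domain $\mathcal X$, groups $\mathcal G=\{g_1,\dots,g_k\}$, and a class $\mathcal C$ of binary classifiers. Write $u_i=2g_i-1$, $u=(u_1,\dots,u_k)$ and $u_0=1$. We identify a randomized classifier with its acceptance probability $c:\mathcal X\to[0,1]$, and write $\Delta\mathcal C$ for the mixtures over $\mathcal C$. Under a distribution $\mathcal D$ on $\mathcal X\times\{0,1\}$, the error is $\mathrm{err}(c)=\mathbb E|c(x)-y|$. Proofs are deferred to Appendices A–C.

**Definition 2.1 (Fairness violation).** Each notion specifies an indicator $I$ of the relevant population and an outcome $J_c$:

| | FP | FN | E | SP |
|---|---|---|---|---|
| $I$ | $1-y$ | $y$ | $1$ | $1$ |
| $J_c$ | $c$ | $1-c$ | $\lvert c-y\rvert$ | $c$ |

With $\rho=\mathbb E[J_c\mid I=1]$ and $\bar u_i=\mathbb E[u_i\mid I=1]$, the violation is
$$\phi(c)=\max_{i\in[k]}\big|\mathbb E[g_iI(J_c-\rho)]\big|=\tfrac12\max_{i\in[k]}\big|\mathbb E[(u_i-\bar u_i)IJ_c]\big|.\tag{1}$$
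We set $\phi=0$ if $\mathbb E I=0$. This is the metric $\max_g w_g|\rho_g-\rho|$ of Anonymous (2027).

**Definition 2.2 (Multicalibration).** For a predictor $f:\mathcal X\to[0,1]$ with finite range and a family $\mathcal A$ of real-valued auditors, let
$$\mathrm{MC}(f,\mathcal A)=\sum_v\sup_{a\in\mathcal A}\big|\mathbb E\big[\mathbb 1[f(x)=v]\,a(x)(y-v)\big]\big|.$$
We call $f$ *exactly multicalibrated* on $\mathcal A$ if this is zero.

As in joint multicalibration, the auditor may vary with the level $v$. Exact multicalibration depends only on the span of $\mathcal A$, whose dimension we denote by $\dim\mathcal A$. The *standard auditors* are $\mathcal A_0=\{1\}\cup\mathcal G\cup\mathcal C\cup\mathcal G\cdot\mathcal C$. A *postprocessing* of $f$ is any randomized classifier of the form $\psi(f(x),u(x))$.

**Definition 2.3 (Sufficiency).** Fix a problem and a notion. A family $\mathcal A$ is *$(\varepsilon,\gamma)$-sufficient* if, for every $\mathcal D$, every $f$ exactly multicalibrated on $\mathcal A_0\cup\mathcal A$, and every $c\in\Delta\mathcal C$, some postprocessing $\psi$ of $f$ satisfies
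$$\mathrm{err}(\psi)\le\mathrm{err}(c)+\varepsilon,\qquad \phi(\psi)\le\phi(c)+\gamma.$$
Let $N(k,\varepsilon,\gamma)$ be the least $N$ such that every problem with $k$ groups has an $(\varepsilon,\gamma)$-sufficient family of dimension at most $N$.

## 3 Fair Postprocessing via Approximate Thresholds

Let $V$ be a linear space of functions on $\{\pm1\}^k$ that contains the constants. We view its elements as auditors through $u(x)$. Let $\Psi(V)$ be its $[0,1]$-valued elements, and let $\mathcal T$ be the set of affine functions $t=\sum_{i=0}^k\lambda_iu_i$ with $\|\lambda\|_1\le1$.

**Definition 3.1 (Threshold defect).** Writing $t_+=\max(t,0)$, define
$$\Gamma(V)=\sup_{t\in\mathcal T}\ \min_{\psi\in\Psi(V)}\ \max_u\ \big(t_+(u)-t(u)\psi(u)\big).$$

The inner expression equals $|t|\cdot|\psi-\mathbb 1[t>0]|$. A small defect allows postprocessing for all four notions at once.

**Theorem 3.2.** *Suppose $\mathrm{MC}(f,\mathcal A)\le\alpha$ for $\mathcal A=\{u_ia: 0\le i\le k,\ a\in\Psi(V)\cup\mathcal C\}$. For every $c\in\Delta\mathcal C$ there is a postprocessing $\psi$, with each $\psi(v,\cdot)\in\Psi(V)$, such that for all four notions*
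$$\mathrm{err}(\psi)\le\mathrm{err}(c)+4\alpha,\qquad\phi(\psi)\le\phi(c)+\Gamma(V)+4\alpha.$$

When $\alpha=0$, the error and violation of these postprocessings are unchanged if the labels are redrawn with mean $f(x)$. A best one can therefore be selected without labels and without access to $\mathcal C$.

**Lemma 3.3.** *The space $\mathcal P_n$ of polynomials in $u$ of degree at most $n$ has $\Gamma(\mathcal P_n)\le\pi/(n+2)$.*

**Corollary 3.4 (Low-order intersections suffice).** *For every problem, every notion and every $d\ge1$, the intersections of at most $d$ groups are $(0,\pi/(d+1))$-sufficient. For $d=k$ they are $(0,0)$-sufficient.*

For three of the notions, the defect also gives a matching lower bound. Let $\gamma^*(V)$ be the infimum of those $\gamma$ for which $V$ is $(0,\gamma)$-sufficient for every problem with $k$ groups.

**Theorem 3.5 (Approximate thresholds are necessary and sufficient).** *Suppose $V$ contains the affine functions. For each of FP, FN and SP,*
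$$\Gamma(V)/10\le\gamma^*(V)\le\Gamma(V).$$
*In particular, $\gamma^*(V)=0$ only if $\dim V=2^k$.*

## 4 Small Auditor Families Leave Postprocessing Far From Optimal

Theorem 3.5 allows no loss in error, and its auditors see only the memberships. Our main result removes both restrictions.

**Theorem 4.1 (Main lower bound).** *Fix $\delta>0$ and a notion among FP, FN and E. There is a constant $K\ge2$ such that, for all integers $m\ge1$ and $k\ge Km$, there are a finite domain $\mathcal X$, $k$ groups, a binary classifier $c$, and a predictor $f$ with at most three values that have the following property. For every family $\mathcal A$ of functions on $\mathcal X$ with $\dim\mathcal A\le(k/m)^m$, there is a distribution under which:*

1. *$f$ is exactly multicalibrated on $\mathcal A$, and on $g$ and $gc$ for every intersection $g$ of at most $2m$ groups (including $g=1$);*
2. *every group has mass in $[7/16,9/16]$, $\phi(c)=0$, and $\mathrm{err}(c)\le\delta$;*
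3. *every postprocessing $\psi$ of $f$ with $\phi(\psi)\le1/(Km)$ has $\mathrm{err}(\psi)\ge1/2-\delta$.*

*For SP the same holds with $\mathrm{err}(c)=3/10$ in item 2 and $\mathrm{err}(\psi)\ge1/3-\delta$ in item 3.*

The value $1/2$ is the worst possible, because a coin flip is exactly fair. Together with Corollary 3.4, the theorem shows that a constant loss in error saves at most a constant in the exponent.

**Corollary 4.2 (Number of auditors).** *Fix $0\le\varepsilon<1/2$ for FP, FN or E, or $0\le\varepsilon<1/30$ for SP. If $q=\min\{k,1/\gamma\}$ is sufficiently large, then*
$$\log N(k,\varepsilon,\gamma)=\Theta\big(q\log(2k/q)\big),$$
*where all constants depend only on $\varepsilon$.*

**Remark 4.3.** We have not optimized the constant $1/30$, but SP cannot fail as completely as the other notions. Let $f$ be exactly multicalibrated on $\{1,c\}$, and put $b=\mathbb 1[f>1/2]$, so that $\mathrm{err}(b)\le\mathrm{err}(c)$. The postprocessing $\psi=\mathbb E[c\mid f,u]$ has the same SP violation as $c$, and $\mathbb E|\psi-b|=\mathbb E|c-b|\le2\,\mathrm{err}(c)$. Hence $\mathrm{err}(\psi)\le3\,\mathrm{err}(c)$.

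**Remark 4.4.** The family must be fixed in advance. If it could depend on $\mathcal D$, $f$ and $c$, then the $k+1$ additional auditors $u_i\,\mathbb E[c\mid f,u]$ would make $\mathbb E[c\mid f,u]$ match $c$ exactly, by identity (2) in Appendix A.

### 4.1 Obstructions with One Statistic

A *seed* is a distribution of $(z,t,y)$ together with a binary classifier $c(z)$. Here $z$ takes at most four values and $t$ is an integer in $[-M,M]$, with $M\ge1$. Set $f(z)=\mathbb E[y\mid z]$ and $\bar t=\mathbb E[t\mid I=1]$. The analogue of (1) is
$$B(\psi)=\mathbb E[(t-\bar t)IJ_\psi].$$

**Lemma 4.5.** *For each notion and each integer $n\ge3$ there are a seed and a constant $\Lambda$ such that:*

- *(S1) $\mathbb E[t(y-f(z))\mid z]=0$ for every $z$;*
- *(S2) $B(c)=0$;*
- *(S3) every $[0,1]$-valued $\psi(f(z),t)$ has $\mathrm{err}(\psi)\ge\beta-\Lambda|B(\psi)|$.*

*For FP, FN and E, $\mathrm{err}(c)\le1/n$ and $\beta=1/2-1/(2n)$. For SP, $\mathrm{err}(c)=3/10$ and $\beta=1/3$. In all cases $f$ has at most three values.*

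### 4.2 Hiding an Obstruction via Interpolation

Condition (S1) hides the residual from affine functions of $t$. The next lemma hides it from polynomials, at a cost that does not grow with their degree.

**Lemma 4.6.** *Let $\sigma$ be a signed measure on the integers in $[-M,M]$ with $\|\sigma\|_1\le2$ and $\sum_t\sigma(t)=\sum_tt\sigma(t)=0$. For all integers $L\ge4M$ and $m\ge1$, there is a signed measure $\tau$ on the integers in $[-2Lm,2Lm]$ such that $\sigma-\tau$ annihilates every polynomial of degree at most $2m$, and*
$$\sum_t(1+|t|)\,|\tau(t)|\le C_0M^2/L$$
*for an absolute constant $C_0$.*

## 5 Consequences for Meaningful Multiplicity

In the terminology of Anonymous (2027), a model $h$ witnesses meaningful multiplicity with respect to $f$ if it has smaller squared error than $f$ on some group. Removing every such witness does not make postprocessing competitive.

**Corollary 5.1.** *In the setting of Theorem 4.1, let $\mathcal H$ be any class of predictors with $\dim\mathcal H\le(k/m)^m/(k+1)$. There is a distribution satisfying items 2 and 3 under which no $h\in\mathcal H$ has smaller squared error than $f$, either overall or on any group.*

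With $m=\lfloor k/K\rfloor$, the class may have dimension $2^{\Omega(k)}$. It may also contain $f$, in which case $f$ is a risk minimizer for the population and for every group at once.

The lower bound extends to kernel auditors, whose dimension is unrestricted, if we allow a very small calibration error.

**Corollary 5.2.** *In the setting of Theorem 4.1, let $\mathcal A$ be the unit ball of a reproducing kernel Hilbert space on $\mathcal X$ whose kernel is at most $1$ on the diagonal. Then items 1–3 hold for some distribution, with exact multicalibration on $\mathcal A$ replaced by $\mathrm{MC}(f,\mathcal A)\le(k/m)^{-m/2}$.*

## References

Anonymous. Reimagining meaningful model multiplicity. Under review at ICLR, 2027.

M. Bun and J. Thaler. Dual lower bounds for approximate degree and Markov–Bernstein inequalities. *Information and Computation*, 2015.

S. Casacuberta, P. Gopalan, V. Kanade, O. Reingold, K. Stavropoulos, and P. Tankala. Multigroup fairness and omniprediction: Separations and equivalences. arXiv:2610.07374, 2026.

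N. Collina, J. Lu, G. Noarov, and A. Roth. The sample complexity of multicalibration. arXiv:2604.21923, 2026.

I. Globus-Harris, V. Gupta, C. Jung, M. Kearns, J. Morgenstern, and A. Roth. Multicalibrated regression for downstream fairness. *AIES*, 2023.

P. Gopalan, A. T. Kalai, O. Reingold, V. Sharan, and U. Wieder. Omnipredictors. *ITCS*, 2022.

P. Gopalan, L. Hu, and G. N. Rothblum. On computationally efficient multi-class calibration. *COLT*, 2024.

M. Hardt, E. Price, and N. Srebro. Equality of opportunity in supervised learning. *NeurIPS*, 2016.

U. Hébert-Johnson, M. Kim, O. Reingold, and G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.

L. Hu, I. Livni-Navon, O. Reingold, and C. Yang. Omnipredictors for constrained optimization. *ICML*, 2023.

A. Klivans and A. Sherstov. Lower bounds for agnostic learning via approximate rank. *Computational Complexity*, 2010.

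M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

S. Shalev-Shwartz, O. Shamir, and K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. *SIAM Journal on Computing*, 2011.

A. Sherstov. The pattern matrix method. *SIAM Journal on Computing*, 2011.

R. Špalek. A dual polynomial for OR. arXiv preprint, 2008.

B. Woodworth, S. Gunasekar, M. Ohannessian, and N. Srebro. Learning non-discriminatory predictors. *COLT*, 2017.

## A Deferred Proofs from Section 3

**Lemma A.1.** *For any joint distribution of $u\in\{\pm1\}^k$ and $c\in[0,1]$, some $\psi\in\Psi(V)$ has $\mathbb E\psi=\mathbb Ec$ and $|\mathbb E[u_i(\psi-c)]|\le2\Gamma(V)$ for all $i$.*

*Proof.* The sets $\Psi(V)$ and $\mathcal T$ are compact and convex. Since $ct\le t_+$, the minimax theorem gives
$$\min_{\psi}\max_{t}\mathbb E[(c-\psi)t]=\max_t\min_\psi\mathbb E[(c-\psi)t]\le\Gamma(V).$$
So some $\psi'\in\Psi(V)$ has $|\mathbb E[u_i(\psi'-c)]|\le\Gamma(V)$ for $0\le i\le k$. Mix $\psi'$ with the constant $0$ or $1$ to obtain $\psi$ with mean $\mathbb Ec$. The change has constant sign, so $\mathbb E|\psi-\psi'|\le\Gamma(V)$. The claim follows. □

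*Proof of Theorem 3.2.* Obtain $\psi(v,\cdot)$ from Lemma A.1, applied conditionally on $f=v$. For each notion,
$$I(J_\psi-J_c)=(\psi-c)\zeta(y),\qquad \zeta(y)\in\{1-y,\ -y,\ 1-2y,\ 1\}.$$
The function $\zeta$ is affine, bounded by $1$ in absolute value on $[0,1]$, and has slope $\zeta'$ with $|\zeta'|\le2$. For $0\le i\le k$,
$$D_i:=\mathbb E[u_i(\psi-c)\zeta(y)]=\mathbb E[u_i(\psi-c)\zeta(f)]+\zeta'\,\mathbb E[u_i(\psi-c)(y-f)].\tag{2}$$
The first term is zero for $i=0$, and has absolute value at most $2\Gamma(V)$ otherwise. The second has absolute value at most $4\alpha$. The change in error is $D_0$ for $\zeta(y)=1-2y$. By (1), the violation increases by at most $\frac12\max_i(|D_i|+|D_0|)\le\Gamma(V)+4\alpha$. □

*Proof of Lemma 3.3.* Put $a_j=\sin\frac{(j+1)\pi}{n+2}$. Let the random angle $\vartheta$ have density proportional to $|\sum_{j=0}^na_je^{\mathrm ij\vartheta}|^2$, an even trigonometric polynomial of degree $n$. We have $a_{-1}=a_{n+1}=0$ and $a_{j-1}+a_{j+1}=2a_j\cos\frac\pi{n+2}$. Hence
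$$\mathbb E\cos\vartheta=\frac{\sum_{j=0}^na_ja_{j+1}}{\sum_{j=0}^na_j^2}=\cos\frac{\pi}{n+2}.$$

The function $\theta\mapsto\Pr[\cos(\theta+\vartheta)>0]$ is an even trigonometric polynomial of degree at most $n$. It therefore equals $p(\cos\theta)$ for a polynomial $p:[-1,1]\to[0,1]$ of degree at most $n$. Whenever exactly one of $\cos\theta$ and $\cos(\theta+\vartheta)$ is positive,
$$|\cos\theta|\le|\cos(\theta+\vartheta)-\cos\theta|\le2|\sin(\vartheta/2)|.$$
So for $x=\cos\theta$,
$$|x|\,\big|p(x)-\mathbb 1[x>0]\big|\le\mathbb E\,2|\sin(\vartheta/2)|\le\sqrt{2-2\,\mathbb E\cos\vartheta}\le\frac\pi{n+2}.$$
Given $t\in\mathcal T$, take $\psi=p\circ t$. □

*Proof of Corollary 3.4.* The intersections of at most $d$ groups span $\mathcal P_d$, which contains $u_i\mathcal P_{d-1}$. Apply Theorem 3.2 with $V=\mathcal P_{d-1}$ and $\alpha=0$, together with Lemma 3.3. For $d=k$, take $V$ to be the space of all functions, which has $\Gamma(V)=0$. □

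*Proof of Theorem 3.5.* **Upper bound.** Apply Lemma A.1 conditionally on $\{f=v,I=1\}$, or on $\{f=v\}$ if the former event is null. If $0<v<1$, exact multicalibration says that $\psi(v,\cdot)$ has the same mean on the positives and on the negatives of the level set, and so does $c$. If $v\in\{0,1\}$, the label is constant on the level set. In both cases $\mathbb E[\psi\mid f,y]=\mathbb E[c\mid f,y]$.

Thus the errors agree and $D_0=0$. For these three notions $\zeta(y)=\pm I$, so $|D_i|\le2\Gamma(V)$. By (1), the violation increases by at most $\Gamma(V)$.

**Lower bound.** Complementing labels and predictions exchanges FP and FN, so consider FP or SP. Fix $t=\lambda_0+\tilde t\in\mathcal T$, where $\tilde t$ is linear, and let $\Gamma_t$ be the min–max value in Definition 3.1. By the minimax theorem, some probability vector $\mu$ on $\{\pm1\}^k$ satisfies
$$\max_{\psi\in\Psi(V)}\sum_u\psi t\mu=\sum_ut_+\mu-\Gamma_t.$$
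Dualizing the constraint $\psi\in V$ in this linear program gives a vector $\sigma\perp V$ with
$$\sum_u(t\mu+\sigma)_+=\sum_ut_+\mu-\Gamma_t.\tag{3}$$

Let $0<\kappa<1/2$ and $b=1+\kappa\lambda_0$. Asymptotic notation refers to $\kappa\to0$ with $\sigma$ fixed. Place the following unnormalized masses on points $(z,u)$, and let $\mathcal C=\{c\}$.

| $z$ | positives | negatives | $f$ | $c$ |
|---|---|---|---|---|
| 1 | $b\mu$ | $\mu$ | $b/(1+b)$ | $\mathbb 1[t>0]$ |
| 2 | $2b\kappa\lvert\sigma\rvert+\kappa\sigma$ | $2\kappa\lvert\sigma\rvert$ | $b/(1+b)$ | $0$ |
| 3 | $2\nu_1$ | $\nu_1$ | $2/3$ | $1$ |
| 4 | $0$ | $\nu_0$ | $0$ | $0$ |

Choose $\nu_1$ so that the mass with $I=1$ at $(3,-u)$ equals the mass with $I=1$ and $c=1$ on $\{1,2\}\times\{u\}$. Choose $\nu_0$ in the same way for $(4,-u)$ and $c=0$. Then $\mathbb E[u_iIc]=\mathbb E[u_iI]=0$ for $i\in[k]$, so $\bar u_i=0$ and $\phi(c)=0$. The total mass is $T\le5+O(\kappa)$.

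The residual $y-f$ has conditional mean zero at every point outside cell 2. In that cell its mass is proportional to $\sigma$, and $c=0$. Hence $f$ is exactly multicalibrated on $\mathcal A_0\cup V$.

Let $w=1$ for FP and $w=1/2$ for SP, and define
$$\mathcal L(\psi)=T\,\mathbb E[\psi\,(2y-1+w\kappa I\tilde t)].$$
The coefficient of $\psi$ is nonnegative in cell 3 and nonpositive in cell 4, so $c$ is optimal there. The coefficient is $\kappa t\mu+O(\kappa^2)$ in cell 1 and $\kappa\sigma+O(\kappa^2)$ in cell 2. A postprocessing must treat these two cells alike, so (3) gives
$$\mathcal L(c)-\mathcal L(\psi)\ge\kappa\Gamma_t-O(\kappa^2).$$
On the other hand, (1) gives
$$\mathcal L(c)-\mathcal L(\psi)\le T\big(\mathrm{err}(\psi)-\mathrm{err}(c)\big)+2T\kappa\,\phi(\psi).$$
Thus $\mathrm{err}(\psi)\le\mathrm{err}(c)$ forces $\phi(\psi)\ge\Gamma_t/10-O(\kappa)$. Let $\kappa\to0$ and take the supremum over $t$.

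Finally, suppose $\Gamma(V)=0$. Taking $t(u)=(\langle u^*,u\rangle-k+1)/(2k-1)$ shows that $V$ contains the indicator of each vertex $u^*$. □

## B Deferred Proofs from Section 4

*Proof of Lemma 4.5.* Table entries are unnormalized masses, written (positives, negatives). Condition (S1) says that $t$ has the same mean under both labels in each cell where both occur. In every table below, only the cell $z=2$ has more than one value of $t$.

**False positives and false negatives.**

| $z$ | $f$ | $c$ | $t=-n$ | $t=0$ | $t=1$ |
|---|---|---|---|---|---|
| 1 | $0$ | 0 | | $(0,\ n^3-n)$ | |
| 2 | $\frac n{n+1}$ | 1 | $(n^2-n,\ 0)$ | $(0,\ n^2-1)$ | $(n^3-n^2+n,\ 1)$ |
| 3 | $\frac n{n+1}$ | 0 | | | $(n^2,\ n)$ |

In cell 2 both means are $1/n^2$. Each label has total mass $n^3+n^2$, and $\mathrm{err}(c)=1/(n+1)$. Negatives have $t\in\{0,1\}$, and $c$ accepts a $1/(n+1)$ fraction of them at each value. So $B(c)=0$.

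Given $\psi$, let $a=\psi(\frac n{n+1},1)$ and let $\rho$ be its false positive rate. Then $B(\psi)=\mathbb E[(1-y)t(\psi-\rho)]=(a-\rho)/(2n^2)$. At least a $1-1/n$ fraction of the positives have $t=1$. Therefore
$$\mathrm{err}(\psi)\ge\frac\rho2+\frac{(1-1/n)(1-a)}2\ge\frac12-\frac1{2n}-n^2|B(\psi)|.$$
For FN, complement the labels and predictions.

**Error rates.** Let $b=n/(n-2)$.

| $z$ | $f$ | $c$ | $t=-1$ | $t=0$ | $t=1$ |
|---|---|---|---|---|---|
| 1 | $2/3$ | 1 | | | $(2,1)$ |
| 2 | $2/3$ | 0 | $(2,2)$ | $(4,0)$ | $(0,1)$ |
| 3 | $1/2$ | 0 | | | $(b,b)$ |
| 4 | $0$ | 0 | | $(0,\ 8n-12)$ | |

In cell 2 both means are $-1/3$. The total mass is $T=8n+2b=n(7+b)$, and $\bar t=2b/T$. The mistakes of $c$ have mass $7+b$, and their $t$-weighted mass is $b-1$. So $\mathrm{err}(c)=1/n$ and $T\,B(c)=b-1-2b/n=0$.

At every pair $(f,t)$ with $t\ne0$ the labels are balanced, so any $\psi$ has conditional error $1/2$ there. Hence $B(\psi)=\bar t\,(1/2-\mathrm{err}(\psi))$, and we may take $\Lambda=1/\bar t$.

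**Statistical parity.**

| $z$ | $f$ | $c$ | $t=-1$ | $t=0$ | $t=1$ |
|---|---|---|---|---|---|
| 1 | $2/3$ | 0 | | | $(2,1)$ |
| 2 | $2/3$ | 1 | $(5,1)$ | $(6,6)$ | $(3,0)$ |
| 3 | $1$ | 1 | | | $(3,0)$ |
| 4 | $0$ | 0 | $(0,3)$ | | |

In cell 2 both means are $-1/7$. The total mass is $30$, $\bar t=B(c)=0$, and $\mathrm{err}(c)=9/30$. For every $\psi$,
$$30\big(\mathrm{err}(\psi)+\tfrac23B(\psi)\big)=19-8\psi(\tfrac23,-1)-\psi(1,1)+\psi(0,-1)\ge10.\qquad\square$$

*Proof of Lemma 4.6.* Interpolate at the nodes $\nu\in\{0,\pm\frac12,\pm1,\pm2,\dots,\pm m\}$. The Lagrange basis is
$$\ell_\nu(x)=\frac{\omega(x)}{(x-\nu)\,\omega'(\nu)},\qquad\omega(x)=x\Big(x^2-\frac14\Big)\prod_{j=1}^m\Big(1-\frac{x^2}{j^2}\Big).$$
Define $\tau(2L\nu)=\sum_t\sigma(t)\,\ell_\nu\big(t/(2L)\big)$, and let $\tau$ vanish elsewhere. Interpolation is exact up to degree $2m+2$, so $\sigma-\tau$ annihilates the required polynomials.

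At an integer node $j$,
$$|\omega'(j)|=\Big|j^2-\frac14\Big|\,\frac{(m+j)!\,(m-j)!}{(m!)^2}\ge\Big|j^2-\frac14\Big|.$$
Also $|\omega'(\pm\frac12)|=\frac12\prod_{j=1}^m(1-\frac1{4j^2})\ge\frac14$. So $|\omega'(\nu)|\ge(1+|\nu|)^2/9$ at every node. On the complex circle $|x|=1/4$ we have $|\omega(x)|\le1$ and $|x-\nu|\ge(1+|\nu|)/6$. On that circle, therefore,
$$|\ell_\nu(x)|\le A_\nu:=54\,(1+|\nu|)^{-3}.$$

By Cauchy's estimate, the $j$th Taylor coefficient of $\ell_\nu$ at $0$ has absolute value at most $4^jA_\nu$. For $|x|\le1/8$, the terms of order two and higher thus contribute at most $32x^2A_\nu$. The measure $\sigma$ annihilates the constant and linear terms, and $|t|/(2L)\le M/(2L)\le1/8$ on its support. Hence
$$|\tau(2L\nu)|\le16\,(M/L)^2A_\nu.$$
Multiply by $1+2L|\nu|\le2L(1+|\nu|)$ and sum. The bound follows because $\sum_\nu(1+|\nu|)^{-2}$ is bounded independently of $m$. □

*Proof of Theorem 4.1.* Take the seed of Lemma 4.5 with $n\ge\max\{3,1/\delta\}$. Choose $\eta\in(0,1)$ with $16\eta+48\Lambda M\eta\le\delta/4$. Then choose an integer $L\ge4M$ with $C_0M^2/L\le\eta$, and put $s=4Lm$. Finally choose $K\ge\max\{4L,16L\Lambda/\delta\}$ so large that, whenever $k\ge Km$,
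$$144\,(k/m)^m\,2^s(s/k)^{2m}=144\big(16^{L+1}L^2m/k\big)^m\le(\eta/s)^2.\tag{4}$$
One $K$ works for all $m$, because $m^2\le4^m$.

Let $\mathcal X$ consist of the pairs $(z,u)$ with $u\in\{\pm1\}^k$, and let $g_i=(1+u_i)/2$. Let $f$ and $c$ be the seed's functions of $z$. None of these depends on $\mathcal A$. Below, $\mathbb E_U$, inner products and norms refer to the uniform distribution on the cube.

**Step 1: Removing low degrees.** Let $Q_{z,y}$ be the seed's law of $t$ given $(z,y)$. If only one label occurs in a cell, use its law for both labels. By (S1), the measure $\sigma_z=Q_{z,1}-Q_{z,0}$ satisfies the hypotheses of Lemma 4.6. Let $\tau_z$ be the resulting measure.

For $S\subseteq[k]$ of size $s$, let $t_S(u)=\frac12\sum_{i\in S}u_i$. This takes every integer value in $[-2Lm,2Lm]$. For a signed measure $\mu$ on these integers, let $\mu^S$ be the density, relative to the uniform distribution, that spreads $\mu(j)$ evenly over $\{t_S=j\}$. Put
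$$\xi_z=(\sigma_z-\tau_z)^S.$$

Since $\mathbb E_U|\xi_z|\le3$, each Fourier coefficient $\hat\xi_z(A)$ has absolute value at most $3$. It vanishes unless $A\subseteq S$. For $A\subseteq S$, symmetrization shows that $\mathbb E_U[\prod_{i\in A}u_i\mid t_S=j]$ is a polynomial in $j$ of degree at most $|A|$. So $\hat\xi_z(A)$ also vanishes when $|A|\le2m$.

**Step 2: Choosing the groups.** Draw $S$ uniformly, so that $\Pr[A\subseteq S]\le(s/k)^{|A|}$. By Cauchy–Schwarz and Parseval, every function $a$ on the cube satisfies
$$\mathbb E_S\langle a,\xi_z\rangle^2\le9\cdot2^s\,\mathbb E_S\sum_{A\subseteq S,\ |A|>2m}\hat a(A)^2\le9\cdot2^s(s/k)^{2m}\|a\|_2^2.\tag{5}$$

Let $W$ be spanned by the parts of degree above $2m$ of the functions $a(z,\cdot)$, over all $a\in\mathcal A$ and all $z$. Then $\dim W\le4(k/m)^m$. Let $p_z$ be the orthogonal projection of $\xi_z$ onto $W$. Sum (5) over $z$ and over an orthonormal basis of $W$. By (4), some $S$ has $\sum_z\|p_z\|_2^2\le(\eta/s)^2$. Fix this $S$.

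Define $r_z=\tau_z^S+p_z$. It has three properties:

- $\mathbb E_U[(1+|t_S|)\,|r_z|]\le2\eta$, because $1+|t_S|\le s$.
- $r_z$ is orthogonal to $1,u_1,\dots,u_k$. Indeed $\tau_z$ annihilates affine functions, and $p_z$ has only high-degree terms.
- $\sigma_z^S-r_z=\xi_z-p_z$ is orthogonal to $\mathcal P_{2m}$ and to $W$, and hence to $a(z,\cdot)$ for every $a\in\mathcal A$.

**Step 3: The distribution.** Let
$$h(u)=\sum_z\big(|r_z(u)|+|r_z(-u)|\big),\qquad H=\mathbb E_Uh.$$
The function $h$ is even, and $H\le\mathbb E_U[(1+|t_S|)h]\le16\eta$. To sample from $\mathcal D$, draw $(z,y)$ from the seed and then draw $u$ with density
$$\frac{Q_{z,y}^S+h-y\,r_z}{1+H}.\tag{6}$$
This is a probability density, since $0\le h-yr_z\le2h$ and $\mathbb E_Ur_z=0$.

**Step 4: Multicalibration.** For any auditor $a$, the contribution of cell $z$ to $\mathbb E_{\mathcal D}[a(y-f)]$ is
$$\Pr[z]\,f(z)\big(1-f(z)\big)\,\frac{\langle a(z,\cdot),\,\xi_z-p_z\rangle}{1+H}.\tag{7}$$
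This vanishes if $a\in\mathcal A$ or if $a(z,\cdot)\in\mathcal P_{2m}$. Both $f$ and $c$ are constant on each cell, so item 1 follows.

**Step 5: The benchmark.** The law of $(z,y)$ is that of the seed, so $\mathrm{err}(c)$ is unchanged. Neither $h$ nor $r_z$ contributes to the mean of $u_i$. Therefore
$$\mathbb E_{\mathcal D}[u_i\mid z,y]=\frac{2\cdot\mathbb 1[i\in S]}{s(1+H)}\,\mathbb E_{\rm seed}[t\mid z,y].\tag{8}$$
Since $I$ and $J_c$ depend only on $(z,y)$, each expectation on the right of (1) is a multiple of $B(c)=0$. Also $|\mathbb Eu_i|\le2M/s\le1/8$, which gives the group masses. This proves item 2.

**Step 6: Postprocessing.** Given $\psi$, let $\bar\psi(v,j)$ be the uniform average of $\psi(v,\cdot)$ over $\{t_S=j\}$. By (8), $\mathbb E_{\mathcal D}[t_S\mid I=1]=\bar t/(1+H)$. Summing the expectations in (1) over $i\in S$ gives
$$\Big|\mathbb E_{\mathcal D}\Big[\Big(t_S-\frac{\bar t}{1+H}\Big)IJ_\psi\Big]\Big|\le s\,\phi(\psi).$$

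Multiply this expectation by $1+H$ and split it according to (6). The term $Q^S_{z,y}$ contributes $B(\bar\psi)$, up to an error of at most $MH\le16M\eta$ from the centering. The term $h-yr_z$ contributes at most $2\,\mathbb E_U[(|t_S|+M)h]\le32M\eta$ in absolute value. Hence
$$|B(\bar\psi)|\le(1+H)\,s\,\phi(\psi)+48M\eta.$$

By (6), we also have $(1+H)\,\mathrm{err}_{\mathcal D}(\psi)\ge\mathrm{err}_{\rm seed}(\bar\psi)$. Now (S3) yields
$$\mathrm{err}_{\mathcal D}(\psi)\ge\beta-16\eta-48\Lambda M\eta-\Lambda s\,\phi(\psi).$$
If $\phi(\psi)\le1/(Km)$, then $\Lambda s\,\phi(\psi)\le4L\Lambda/K\le\delta/4$. The error is then at least $\beta-\delta/2$. Since $n\ge1/\delta$, this proves item 3. □

*Proof of Corollary 4.2.* For the upper bound, use Corollary 3.4 with $d=\min\{k,\lceil\pi/\gamma\rceil\}$. Then $q\le d\le5q$, and there are at most $(ek/d)^d$ intersections.

For the lower bound, choose $\delta$ so that the error gap in Theorem 4.1 exceeds $\varepsilon$. Take $\mathcal C=\{c\}$ and $m=\lfloor q/K\rfloor$. Then $k\ge Km$ and $\gamma\le1/(Km)$. For $q\ge K$, the theorem gives
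$$N(k,\varepsilon,\gamma)>(k/m)^m\ge(2k/q)^{q/(2K)}.\qquad\square$$

## C Deferred Proofs from Section 5

*Proof of Corollary 5.1.* Apply Theorem 4.1 to $\mathcal A=\mathcal H\cup\mathcal G\cdot\mathcal H$. For $g\in\mathcal G\cup\{1\}$ and $h\in\mathcal H$, item 1 gives $\mathbb E[gh(y-f)]=\mathbb E[gf(y-f)]=0$. Expanding the square, as in Theorem 5.3 of Anonymous (2027),
$$\mathbb E[g(h-y)^2]-\mathbb E[g(f-y)^2]=\mathbb E[g(h-f)^2]\ge0.\qquad\square$$

*Proof of Corollary 5.2.* Run the construction with $p_z=0$. Every choice of $S$ then satisfies all the claims other than the one about $\mathcal A$. Since $\mathcal X$ is finite, there are features $\varphi_j$ with $\sum_j\varphi_j(x)^2\le1$ such that $\mathcal A=\{\sum_jw_j\varphi_j:\|w\|_2\le1\}$. By (7) and Cauchy–Schwarz,
$$\mathrm{MC}(f,\mathcal A)\le\sum_z\Pr[z]\Big(\sum_j\langle\varphi_j(z,\cdot),\xi_z\rangle^2\Big)^{1/2}.$$
By Jensen's inequality and (5), the mean of the right side over $S$ is at most $\big(9\cdot2^s(s/k)^{2m}\big)^{1/2}$. By (4) this is at most $(k/m)^{-m/2}$, so some $S$ meets the bound. □
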